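# A Threshold on Sequential Solver Calls for Lipschitz Continuity in Optimization-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to one stage, how many quadratic programs (QPs) must be solved in sequence to obtain a Lipschitz continuous controller when no constraint qualification is assumed. In the setting considered, a deterministic controller with $n\ge3$ inputs sees the convex feasible set only through exact minimizers of strongly convex quadratic costs, any finite number of which may be requested in each stage. Suppose that it must return a feasible input for every full-dimensional polytope in the unit ball. It is proved that, with at most $n-2$ stages, its modulus of continuity in the Hausdorff distance is of no better order than the square root attained by a single QP, whereas $n$ stages suffice for Lipschitz continuity. With $n+2$ stages, there is a feasible Lipschitz controller on all nonempty closed convex sets that leaves feasible commands unchanged and follows the QP solution to any prescribed relative accuracy. For sets defined by quadratic constraints, polynomially many QPs per stage suffice.

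## 1. Introduction

A standard way to enforce constraints in feedback is to project a primary command onto the set of admissible inputs, as in QP-based controllers built from control barrier functions (Ames et al., 2017). Uniqueness of trajectories and most robustness arguments call for the resulting feedback to be locally Lipschitz.

The linear independence constraint qualification (LICQ) provides this property (Hager, 1979), but it is hard to ensure when the constraints move with the state. Without it, the QP solution may fail to be Lipschitz even for smooth and strictly feasible constraints (Robinson, 1982; Mestres et al., 2025). In general, the solution is only $1/2$-Hölder with respect to the feasible set.

Wu et al. (2023, 2025) restore Lipschitz continuity by reshaping the feasible set into a polytope with a constant constraint matrix, and Agrawal et al. (2025) use an inscribed ball. These methods solve a single program, but they discard admissible inputs and start from a known Lipschitz feasible input. The Steiner point avoids both drawbacks for a Lipschitz family of sets (Przesławski and Yost, 1989; Aubin and Frankowska, 1990, Chapter 9). However, it is an integral of infinitely many optimizers, which algorithms approximate by sampling (Martínez-Rubio and Guzmán, 2026). Weighted centroids have closed forms for structured constraints (Ong et al., 2026). This leaves the question of whether finitely many QPs over the original feasible set can be combined into a Lipschitz controller, and how many of them must be solved one after another.

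This paper shows that the answer has a threshold at the number $n\ge 3$ of inputs, for controllers that access the set only through exact QP solutions. If feasibility is required on all full-dimensional polytopes in the unit ball, then $n-2$ stages cannot improve the exponent $1/2$, however many QPs are solved in parallel, while $n$ stages give the exponent $1$. Two further stages give a controller that discards no admissible input and needs no feasible point in advance. As a state feedback, it is locally Lipschitz whenever any feasible controller that discards no admissible input is.

The lower bound uses an adversary in the tradition of Nemirovski and Yudin (1983) and Nemirovski (1994). Those works bound the cost of accuracy. Here one call already solves the problem exactly, and the cost comes from regularity alone. The construction borrows the use of a constant matrix of directions from Wu et al. (2025), and the spherical gradient formula from Nemirovski and Yudin (1983) and Flaxman et al. (2005).

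**Preliminaries and Notations.** Throughout, $n\ge2$, $|\cdot|$ is the Euclidean or induced norm, $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere of $\mathbb R^n$, and $t_+=\max\{t,0\}$. The Hausdorff distance is $d_H$. The class of nonempty closed convex subsets of $\mathbb R^n$ is $\mathcal K$. Its subclass $\mathcal K_m$ consists of the sets defined by at most $m$ convex quadratic or affine inequalities, and $\mathcal P$ consists of the full-dimensional polytopes contained in $\mathbb B$.

For $K\in\mathcal K$, let $d_K$ be the distance to $K$, $P_K$ the projection onto $K$, and $V_K=d_K^2/2$. Then $\nabla V_K(\xi)=\xi-P_K(\xi)$, and both $P_K$ and $\nabla V_K$ are monotone and $1$-Lipschitz. Also, $|d_K-d_{K'}|\le d_H(K,K')$.

## 2. Problem Formulation

Consider a plant $\dot x=f(x,u)$, with $x$ in an open set $\mathcal X\subseteq\mathbb R^{n_x}$ and $u\in\mathbb R^n$, and the feasible set
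$$\mathcal U(x)=\{u\in\mathbb R^n: g_i(x,u)\le0,\ i=1,\dots,m\}.$$

**Assumption 1.** For each $x\in\mathcal X$, every $g_i(x,\cdot)$ is a convex quadratic or affine function, and $\mathcal U(x)$ is nonempty.

As in Wu et al. (2025), the minimization of a quadratic cost over a convex set is called a QP. For a primary command $u_c$, the usual controller is $u=P_{\mathcal U(x)}(u_c)$. Adding the variational inequalities of two projections gives the classical estimate
$$|P_K(u_c)-P_{K'}(u_c)|^2\le\big(d_K(u_c)+d_{K'}(u_c)\big)\,d_H(K,K').\tag{1}$$
The following definition allows a controller to combine many QPs.

**Definition 1.** An *$r$-stage controller* on a class $\mathcal C\subseteq\mathcal K$ is a map $\rho:\mathcal C\times\mathbb R^n\to\mathbb R^n$ computed as follows. In each of $r$ stages, it names finitely many strongly convex quadratic costs and receives their exact minimizers over $K$. The costs, their number, and the output $\rho(K,u_c)$ are arbitrary functions of $u_c$ and the minimizers received earlier.

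The controller is *feasible* if $\rho(K,u_c)\in K$ always, and *lossless* if $\rho(K,u_c)=u_c$ whenever $u_c\in K$. The associated feedback is $u=\rho(\mathcal U(x),u_c)$.

**Remark 1.** No continuity or measurability is required of the rules in Definition 1, and the number of QPs per stage need not be bounded. The restriction is that $K$ is seen only through the solver. Methods that read the coefficients of the $g_i$, including feasible-set reshaping, lie outside this model.

There are two objectives:

- to find how many stages a feasible controller needs in order to be Lipschitz with respect to $K$;
- to construct, with about that many stages, a feasible Lipschitz controller that is also lossless and close to $P_K(u_c)$.

**Example 1.** This is a variant of Example 2 of Agrawal et al. (2025). Let $x\in\mathbb R^2$, $u_c=(0;1;0;\dots;0)$, and
$$\mathcal U(x)=\{u: u_2\le0,\ u_2\le x_1u_1+x_2\}.$$
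Lowering $u_2$ by $(1+|u_1|)|x-x'|$ moves a point of $\mathcal U(x)$ into $\mathcal U(x')$, so $d_{\mathcal U(x)}(\xi)$ is locally Lipschitz in $(x,\xi)$. However, the QP solution is $0$ at $x=(t;0)$ and $(t;0;\dots;0)$ at $x=(t;-t^2)$. Thus the optimal value is locally Lipschitz, while the optimizer is not.

## 3. The Square-Root Barrier

The following theorem shows that the behavior in Example 1 persists in every controller with few stages.

**Theorem 1.** *Let $n\ge3$, let $\rho$ be a feasible $r$-stage controller on $\mathcal P$ with $r\le n-2$, and fix $u_c$. Then there exist $c>0$ and sequences $K_l,K_l'\in\mathcal P$ with the following properties:*

- ***Square-root sensitivity:** $0<d_H(K_l,K_l')\to0$, and*
$$|\rho(K_l,u_c)-\rho(K_l',u_c)|\ge c\sqrt{d_H(K_l,K_l')}.$$
- ***Nondegeneracy:** Along the sequences, the numbers of vertices are bounded, and the inradii are bounded away from zero.*

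*The constant $c$ and these bounds may depend on $\rho$ and $u_c$.*

The proof is given in Appendix A.1. Its idea is that a feasible output must lie in the convex hull of the minimizers received. An adversary can keep this hull within $k+1$ dimensions after $k$ stages. If the hull ends inside a hyperplane, all minimizers can be moved a distance of order $t$ off that hyperplane by changing the set by only $O(t^2)$.

## 4. A Multi-Stage Lipschitz Controller

This section constructs controllers that use only the optimal values $V_K$, which depend on $K$ in a locally Lipschitz manner. Finite differences of $V_K$ give an approximately feasible input. The main task is to reach exact feasibility in a bounded number of stages.

Fix $\varepsilon\in(0,1]$ and set
$$\bar n=n+2,\qquad\lambda=140\,\bar n,\qquad\vartheta=\frac{\varepsilon}{5000\,\bar n^3},\qquad\delta=\vartheta^2.\tag{2}$$

### 4.1 Choosing the Constant Matrix $A_L$

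Let $A_L\in\mathbb R^{N\times n}$. Write $\mathbb E_A$, $\mathbb E_{\mathbb S}$ and $\mathbb E_{\mathbb B}$ for the uniform averages over $z$ in the rows of $A_L$, in $\mathbb S$ and in $\mathbb B$, respectively. The matrix is *admissible* for a class $\mathcal C\subseteq\mathcal K$ if:

(a) its rows are unit vectors and occur in opposite pairs;

(b) $\mathbb E_A[zz^T]=I/n$;

(c) for all $K\in\mathcal C$, $y\in\mathbb R^n$, $s>0$, and all polynomials $q$ of degree at most two, the function $h(z)=q(z,P_K(y+sz))$ satisfies
$$\big|\mathbb E_A[zh(z)]-\mathbb E_{\mathbb S}[zh(z)]\big|\le\delta\operatorname{Lip}(h),$$
where $\operatorname{Lip}(h)$ is the Lipschitz constant of $h$ on $\mathbb B$.

**Proposition 1.** *There is an admissible matrix for $\mathcal K$, with $N$ depending only on $n$ and $\varepsilon$. For $\mathcal K_m$, there is one with $N=O\big(m^2n^{19}\varepsilon^{-4}\log(m+1)\big)$.*

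The proof is given in Appendix A.2. The matrix is chosen once and serves every set in the class.

### 4.2 Gaining One Dimension in Each Stage

For $s>0$, define
$$Q_K(y,s)=y-\frac ns\,\mathbb E_A\big[zV_K(y+sz)\big],\qquad D_K(y,s)=\frac1s\,\mathbb E_A\big[V_K(y+sz)-V_K(y)\big],$$
and put $Q_K(y,0)=P_K(y)$ and $D_K(y,0)=0$. For $j=0,\dots,n-1$, define
$$\Gamma_j^K(y,s)=\Big(Q_K(y,s),\ \vartheta\Big[\frac{n-j}{2n}\,s-D_K(y,s)\Big]_+\Big).\tag{3}$$
Evaluating (3) takes one stage of at most $N+1$ QPs. Pairs $(y,s)$ are measured in the norm $|y|+|s|$.

A pair $(y,s)$ with $s\ge0$ is *$j$-centered* for $K$ if there are a point $o$ and a $j$-dimensional linear subspace $E$ such that
$$|y-o|\le s/\lambda,\qquad o+(E\cap\lambda s\mathbb B)\subseteq K.\tag{4}$$
If $s=0$ or $j=n$, then (4) implies $y\in K$. For a $j$-centered pair, the bracket in (3) estimates the local thickness of $K$ transverse to $E$, without knowledge of $E$.

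**Proposition 2.** *Let $A_L$ be admissible for $\mathcal C$, and let $K\in\mathcal C$. The following properties hold:*

- ***Initialization:** For all $y$ and $s\ge0$, the pair $(Q_K(y,s),\vartheta s)$ is $0$-centered, and $|Q_K(y,s)-P_K(y)|\le(1+n\delta)s$.*
- ***Stability:** The maps $(y,s)\mapsto(Q_K(y,s),\vartheta s)$ and $\Gamma_j^K$ are $(1+2\vartheta)$-Lipschitz. The second component of $\Gamma_j^K(y,s)$ is at most $\vartheta s/2$.*
- ***Dimension gain:** If $(y,s)$ is $j$-centered and $j<n$, then $\Gamma_j^K(y,s)$ is $(j+1)$-centered.*

The proof is given in Appendix A.3.

### 4.3 Composing the Stages

From an initial pair $(y_0,s_0)$, compute
$$(y_{j+1},s_{j+1})=\Gamma_j^K(y_j,s_j),\qquad j=0,\dots,n-1.\tag{5}$$
Let $\rho_S(K)$ be the output $y_n$ for $(y_0,s_0)=(0,\lambda)$. This is an $n$-stage controller that ignores $u_c$. Let $\rho_L(K,u_c)$ be the output $y_n$ for
$$s_*=\frac\varepsilon2\,d_K(u_c),\qquad(y_0,s_0)=\big(Q_K(u_c,s_*),\ \vartheta s_*\big).\tag{6}$$
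This is an $(n+2)$-stage controller.

**Theorem 2.** *Let $A_L$ be admissible for $\mathcal C$, and let $K,K'\in\mathcal C$. The following properties hold:*

- ***Selection in $n$ stages:** If $K,K'\subseteq\mathbb B$, then $\rho_S(K)\in K$ and*
$$|\rho_S(K)-\rho_S(K')|\le4n^{3/2}d_H(K,K').$$
- ***Feasibility and deviation:** $\rho_L(K,u_c)\in K$, and*
$$|\rho_L(K,u_c)-P_K(u_c)|\le\varepsilon\,d_K(u_c).\tag{7}$$
*In particular, $\rho_L$ is lossless.*
- ***Lipschitz continuity:** For all $u_c,u_c'$,*
$$|\rho_L(K,u_c)-\rho_L(K',u_c')|\le(1+\varepsilon)|u_c-u_c'|+\sqrt n\Big(5n+\frac3\varepsilon\Big)\eta,\tag{8}$$
*where $\eta\le d_H(K,K')$ is the maximum of $|d_K-d_{K'}|$ on the ball with center $u_c$ and radius $2\max\{d_K(u_c),d_{K'}(u_c)\}$.*

The proof is given in Appendix A.4. Combining (1), Proposition 1 and the two theorems gives the threshold.

**Corollary 1.** *Let $n\ge3$ and fix $u_c$. Among feasible $r$-stage controllers on $\mathcal P$, the best Hölder exponent with respect to $d_H$ is $1/2$ for $1\le r\le n-2$, and Lipschitz continuity is attainable for $r\ge n$.*

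For state feedback, $\rho_L$ needs only a condition that is also necessary.

**Corollary 2.** *Suppose that Assumption 1 holds and $A_L$ is admissible for $\mathcal K_m$. The following are equivalent:*

1. *There is a locally Lipschitz map $k(x,u_c)\in\mathcal U(x)$ that equals $u_c$ whenever $u_c\in\mathcal U(x)$.*
2. *The function $(x,\xi)\mapsto d_{\mathcal U(x)}(\xi)$ is locally Lipschitz.*
3. *The feedback $(x,u_c)\mapsto\rho_L(\mathcal U(x),u_c)$ is locally Lipschitz.*

The proof is also in Appendix A.4. The equivalence of the first two statements is essentially the parametrization theorem in Aubin and Frankowska (1990, Chapter 9). The third statement replaces its integral by finitely many QPs.

For $n\ge4$ and $\varepsilon\le1/n$, the constant multiplying $\eta$ in (8) is optimal up to an absolute factor, even among maps with no computational restriction.

**Proposition 3.** *Let $n\ge4$ and $\varepsilon\le1/3$. Suppose that a map satisfies (7) and is $L$-Lipschitz with respect to $d_H$ on the nonempty polyhedra defined by at most $2n$ affine inequalities. Then $L\ge c\sqrt n/\varepsilon$, where $c>0$ is an absolute constant.*

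The proof is given in Appendix A.5.

**Example 2.** In Example 1, the second statement of Corollary 2 holds. Hence $\rho_L$ is a lossless, locally Lipschitz feedback there, although LICQ fails at $x=0$.

In Example 1 of Wu et al. (2025), by contrast, the distance from $u_c$ to $\mathcal U(x)$ jumps between $0$ and $1$. No feasible, lossless, locally Lipschitz feedback exists there, and some admissible inputs must be given up. Theorem 2 applies to any nonempty closed convex reshaping with a locally Lipschitz distance function, whether or not it satisfies LICQ.

## 5. Conclusion

For $n\ge3$ inputs and controllers that see the feasible set only through exact QP solutions, a feasible Lipschitz controller on $\mathcal P$ requires at least $n-1$ stages and exists with $n$ stages. Below this threshold, the exponent $1/2$ of a single QP cannot be improved. With $n+2$ stages, the controller can also be lossless and arbitrarily close to the QP solution on all nonempty closed convex sets.

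The case of exactly $n-1$ stages is not settled here. The polynomial bound on the number of QPs per stage is far too large for direct implementation, and inexact solvers have not been analyzed.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

By adding empty stages, assume $r=n-2$. Positive scalings and additive constants do not change a minimizer, so every cost is normalized as
$$\phi(u)=\tfrac12u^TMu+b^Tu,\qquad M=M^T\succ0,\quad\operatorname{tr}M=1.$$
By adding requests, assume that the first stage contains at least two distinct costs.

**Records.** A *record* is a finite list of pairs $(\phi_i,p_i)$ such that
$$|p_i|<1,\qquad\nabla\phi_i(p_i)^T(p_j-p_i)>0\quad\text{for }j\ne i.\tag{9}$$
Put
$$H=\operatorname{conv}\{p_i\},\qquad\Omega=\{u:\nabla\phi_i(p_i)^T(u-p_i)\ge0\text{ for all }i\}.$$
Call $K\in\mathcal P$ *compatible* if $H\subseteq K\subseteq\Omega$. In this case $p_i$ minimizes $\phi_i$ over $K$.

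If the record has at least two pairs, then $(p_1+p_2)/2$ is interior to $\Omega\cap\mathbb B$. The convex hull of $H$ and any sufficiently small full-dimensional simplex around this point is compatible. Hence compatible sets exist, and their intersection is $H$.

A cost $\phi$ is *settled* if $\nabla\phi$ vanishes at a point of $H$, or if $\nabla\phi(p_i)$ is a positive multiple of $\nabla\phi_i(p_i)$ for some $i$. A settled cost has the same minimizer over all compatible sets.

In the next two lemmas, $1\le k\le r$, the vectors $w_0,\dots,w_{k-1}$ are linearly independent, and
$$F=a+\operatorname{span}\{w_0,\dots,w_{k-1}\},\qquad F'=F+\mathbb Rw_k,\qquad W=[w_0,\dots,w_k].$$
The gradient of a restriction to $F'$ is denoted by $\nabla'$.

**Lemma 1.** *Let $\phi$ be a cost, and let $\psi$ be a polynomial of degree at most two such that $\psi-\gamma\phi$ is nonconstant for every $\gamma\in\mathbb R$. Put $p=a+W\theta$ and $G=[\nabla\phi(p),\nabla\psi(p)]^TW$. Then $\det(GG^T)$ is a nonzero polynomial in $(w_k,\theta)$.*

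*Proof.* Suppose that it vanishes identically, and take any $w_k$ independent of $w_0,\dots,w_{k-1}$. The map $\nabla'\phi$ is an affine bijection from $F'$ onto its direction space. The affine map $\nabla'\psi\circ(\nabla'\phi)^{-1}$ sends every nonzero vector to a multiple of itself. Since $\dim F'\ge2$, it equals $\gamma$ times the identity for some $\gamma$. Thus $\psi-\gamma\phi$ is constant on $F'$.

Since $\phi$ is nonconstant on $F$, neither $\gamma$ nor the constant depends on $w_k$. The spaces $F'$ cover $\mathbb R^n$, so $\psi-\gamma\phi$ is constant, a contradiction. $\square$

**Lemma 2.** *Consider either the empty record with $a=0$ and $k=1$, or a record with at least two pairs and all points in $F$. Given finitely many distinct unsettled costs, there is a vector $w_k$, independent of $w_0,\dots,w_{k-1}$, such that the record can be extended by assigning to each of these costs a point of $F'$.*

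*Proof.* Define "settled in $F'$" by replacing $\nabla$ with $\nabla'$. We first show that, for generic $w_k$, no new cost $\phi$ is settled in $F'$.

If the minimizer $p$ of $\phi$ on $F$ lies in $H$, then $\nabla\phi(p)\ne0$, and it suffices that $w_k^T\nabla\phi(p)\ne0$. Next, suppose that $\nabla\phi(p_i)-\gamma\nabla\phi_i(p_i)$ is orthogonal to $F$ for some $\gamma>0$. By (9), this $\gamma$ is unique. The vector is nonzero because $\phi$ is unsettled, and it suffices that $w_k$ is not orthogonal to it.

Lemma 1 applies to any two distinct normalized costs. Hence $w_k$ can also be chosen so that the $\nabla'$-gradients of the new costs are nonzero and pairwise independent on an open dense set $Z\subseteq F'$.

We now add the new costs one at a time, using points of $Z$ and keeping the remaining costs unsettled in $F'$. If the record is empty, any $p\in Z$ with $|p|<1$ will do.

Otherwise, let $\phi$ be the next cost, and equip $F'$ with the inner product given by its Hessian. This changes neither the directional derivatives in (9) nor the property of being settled in $F'$. On $F'$, we then have $\phi(p)=\frac12\langle p-\xi,p-\xi\rangle+\text{const}$ with $\xi\notin H$. With $h_i=\nabla'\phi_i(p_i)\ne0$, the new point must satisfy
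$$\langle p-\xi,\,p_i-p\rangle>0,\qquad\langle h_i,\,p-p_i\rangle>0\qquad\text{for all }i.\tag{10}$$

Let $q$ minimize $\phi$ on $H$, and put $\nu=\xi-q\ne0$. At $p=q$, all left sides in (10) are nonnegative. A left side of the first kind vanishes exactly when $\langle\nu,p_i-q\rangle=0$, and its gradient is then $p_i-q+\nu$. One of the second kind vanishes only when $q=p_j$, which happens for at most one index $j$.

A vanishing nonnegative combination of the active gradients therefore has the form
$$v+\Big(\sum_i\alpha_i\Big)\nu+\beta h_j=0,\qquad v=\sum_i\alpha_i(p_i-q),$$
where the last term is absent if there is no such $j$. Here $\langle\nu,v\rangle=0$ and $\langle h_j,v\rangle\ge0$, so taking the inner product with $v$ gives $v=0$. Since $-\nu=\nabla'\phi(q)$ is nonzero and is not a positive multiple of $h_j$, all coefficients vanish.

By Gordan's alternative, some direction has positive inner product with every active gradient. Thus (10) defines a nonempty open subset of $F'$ with $q$ in its closure. Choose $p\in Z$ in this subset, so close to $q$ that $|p|<1$ and the enlarged hull still excludes the minimizers on $F'$ of the remaining costs. Since $p\in Z$, those costs remain unsettled in $F'$. $\square$

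**Plays.** Fix $w_0\ne0$ and start with the empty record. In stage $k$, list the distinct unsettled costs requested by the controller as $\phi_1,\dots,\phi_{N_k}$. A *move* is a tuple $(w_k,\theta_1,\dots,\theta_{N_k})$, together with $a$ if $k=1$. It is *legal* if $w_0,\dots,w_k$ are independent and appending the pairs $(\phi_i,a+W\theta_i)$ gives a record. By Lemma 2 and the strictness of (9), the legal moves form a nonempty open subset of a Euclidean space.

A *play* is a sequence of legal moves. By induction, all sets compatible with a play of $k$ moves give the same answers in the first $k$ stages. So the requests of the next stage are well defined. After $r$ moves, all compatible sets give the same output. By feasibility, this output lies in their intersection:
$$\rho(K,u_c)\in H\quad\text{for every compatible }K.\tag{11}$$

**Uniform margins.** A complete play has *type* $\kappa\in\{1,2,\dots\}$ if its record satisfies
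$$M_i\succeq I/\kappa,\quad|b_i|\le\kappa,\quad|p_i|\le1-1/\kappa,\quad\nabla\phi_i(p_i)^T(p_j-p_i)\ge1/\kappa\quad(j\ne i).\tag{12}$$
A play of $k-1$ moves has type $(B_k,\dots,B_r,\kappa)$ if $B_k$ is an open ball in its space of moves, and the legal moves leading to type $(B_{k+1},\dots,B_r,\kappa)$ are dense in $B_k$.

Every play has a type whose balls have rational centers and radii. This is clear for complete plays. For a shorter play, backward induction covers the nonempty open set of legal moves by countably many sets, one for each type. By Baire's theorem, one of these sets is dense in some rational ball. No measurability is needed.

Fix a type $(B_1,\dots,B_r,\kappa)$ of the empty play, and call a legal move *good* if it lies in its ball and leads to the corresponding tail of this type. Shrinking the balls preserves types. Since $r+1<n$, we may therefore assume that there is a vector $e$ such that, for all choices from the closed balls, $w_0,\dots,w_r$ are independent and
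$$\operatorname{dist}\big(e,\operatorname{span}\{w_0,\dots,w_r\}\big)\ge1.\tag{13}$$

**Two nearby plays.** For small $t>0$, we construct two plays of good moves simultaneously, marking the second with primes. All implied constants below are independent of $t$.

In stage $k$, the two plays have the same number of unsettled costs, because this number is determined by the dimension of $B_k$. Both plays can be completed to type $\kappa$, so these costs $\phi_i,\phi_i'$ lie in a fixed compact set of costs.

Write $\phi_i'-\phi_i$ as a multiple of a polynomial $\psi_i$ of degree at most two with zero constant term, trace-free Hessian, and coefficient vector of norm one. If $\phi_i'=\phi_i$, choose any such $\psi_i$. Taking the trace of the Hessian shows that $\psi_i-\gamma\phi_i$ is never constant. By Lemma 1, $\prod_i\det(G_iG_i^T)$ is a nonzero polynomial in the move, where $G_i$ corresponds to $(\phi_i,\psi_i,\theta_i)$.

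Consider the supremum of this product over the ball concentric with $B_k$ and of half its radius. It is positive and depends continuously on the $\phi_i$, the $\psi_i$ and the earlier moves, which range over a compact set. Hence it exceeds a constant $c_1>0$. For the first play, choose a good move in the smaller ball at which the product exceeds $c_1$.

The matrices $G_i$ are bounded, so each has a right inverse of norm $O(1)$. Thus there are vectors $\zeta_i=O(1)$ such that
$$v_i=e+W\zeta_i$$
is orthogonal to $\nabla\phi_i(p_i)$ and $\nabla\psi_i(p_i)$, and hence also to $\nabla\phi_i'(p_i)$.

For small $t$, the tuple $(w_k,\theta_1+t\zeta_1,\dots,\theta_{N_k}+t\zeta_{N_k})$, together with $a+te$ if $k=1$, lies in $B_k$. For the second play, choose a good move within distance $t^2$ of it. After $r$ stages, all corresponding pairs of the two records satisfy
$$p_i'=p_i+tv_i+O(t^2),\qquad v_i\in e+\operatorname{span}\{w_0,\dots,w_r\},\tag{14}$$
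and therefore
$$\nabla\phi_i(p_i)^T(p_i'-p_i)=O(t^2),\qquad\nabla\phi_i'(p_i')^T(p_i-p_i')=O(t^2).\tag{15}$$

**The two polytopes.** Let $q_i$ be the projection of $p_i'$ onto the hyperplane through $p_i$ normal to $\nabla\phi_i(p_i)$. Let $q_i'$ be the projection of $p_i$ onto the hyperplane through $p_i'$ normal to $\nabla\phi_i'(p_i')$. By (12), these gradients have norms between $1/(2\kappa)$ and $2\kappa$. So (15) gives
$$q_i=p_i'+O(t^2),\qquad q_i'=p_i+O(t^2).$$
Let $\Sigma$ be a regular $n$-simplex of circumradius $1/(8\kappa^2)$ centered at $(p_1+p_2)/2$, and put
$$K=\operatorname{conv}\big(\Sigma\cup\{p_i,q_i\}_i\big),\qquad K'=\operatorname{conv}\big(\Sigma\cup\{p_i',q_i'\}_i\big).$$
For small $t$, the margins in (12) show that $K$ is compatible with the first play and $K'$ with the second. Moreover, $d_H(K,K')=O(t^2)$. On the other hand, (11), (13) and (14) give
$$|\rho(K,u_c)-\rho(K',u_c)|\ge t-O(t^2).$$
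In particular, $K\ne K'$. Both sets contain $\Sigma$ and have a bounded number of vertices. Letting $t\to0$ proves Theorem 1. $\square$

### A.2 Proof of Proposition 1

Form $A_L$ by stacking $R$ independent Haar-distributed orthogonal matrices and their negatives. Then $N=2nR$, and (a) and (b) hold. Constant functions $h$ satisfy (c), so it suffices to prove $|\mathbb E_A\chi-\mathbb E_{\mathbb S}\chi|\le\delta$ for all functions
$$\chi(z)=v^Tz\,\frac{h(z)-h(0)}{\operatorname{Lip}(h)},\qquad|v|=1.$$
On $\mathbb S$, each $\chi$ is bounded by $1$ and is $2$-Lipschitz.

**The class $\mathcal K$.** The functions $\chi$ form a totally bounded family in the uniform norm. By the law of large numbers, the estimate holds almost surely for all sufficiently large $R$.

**The class $\mathcal K_m$.** After integration over $t\in[-1,1]$, it suffices that the two measures of every set $\{\chi>t\}$ differ by at most $\delta/2$. With the constants absorbed into $q$, such a set is defined by
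$$\exists p\ \forall u:\quad p\in K,\quad\big(u\notin K\ \text{ or }\ (y+sz-p)^T(u-p)\le0\big),\quad(v^Tz)\,q(z,p)>t.$$
This formula contains $2m+2$ polynomials of degree at most five. It has $\ell=O(mn^2)$ free variables, including the coefficients of $q$ and of the constraints. We use three published results.

- A formula of this size, with two quantifier blocks of $n$ variables, is equivalent to a quantifier-free formula with $S=(m+1)^{O(\ell n^2)}$ atoms of degree at most $d=(m+1)^{O(n^2)}$ (Renegar, 1992).
- A family defined by such a quantifier-free formula with at most $\ell$ real parameters has Vapnik–Chervonenkis (VC) dimension $O(\ell\log(dS))$ (Goldberg and Jerrum, 1995). Here this is $O(m^2n^6\log(m+1))$.
- For a family of VC dimension $D$, a sample of $O((D+\log(1/\beta))/\delta^2)$ independent points estimates all probabilities within $\delta/2$, except with probability $\beta$ (Talagrand, 1994).

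The rows of $A_L$ split into $2n$ groups, each consisting of $R$ independent uniform points of $\mathbb S$. Apply the last result to each group with $\beta=1/(4n)$. Then (c) holds with probability at least $1/2$ for some $R=O(m^2n^6\delta^{-2}\log(m+1))$. Substituting (2) proves Proposition 1. $\square$

### A.3 Proof of Proposition 2

We omit the subscript $K$. Put
$$T(y,s)=\mathbb E_{\mathbb B}[P(y+sz)]\in K,\qquad\mathcal D[h]=\mathbb E_A[zh]-\mathbb E_{\mathbb S}[zh].$$
The divergence theorem gives $T=y-\frac ns\mathbb E_{\mathbb S}[zV(y+sz)]$ for $s>0$. Hence
$$e:=Q-T=-\frac ns\,\mathcal D[V(y+sz)].\tag{16}$$
By (a) and (b), $\mathcal D$ vanishes on polynomials in $z$ of degree at most two. Every function to which it is applied below has the form required in (c).

**Initialization.** The function $V(y+sz)-s\nabla V(y)^Tz$ is $s^2$-Lipschitz on $\mathbb B$, so $|e|\le n\delta s$. Since $n\delta\le\vartheta/\lambda$, the pair $(Q,\vartheta s)$ is $0$-centered with $o=T$. The second claim follows from $|T-P(y)|\le s$. The case $s=0$ is immediate.

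**Stability.** Put $\omega(z)=\nabla V(y+sz)-\nabla V(y)$. On $\mathbb B$, this map is $s$-Lipschitz and bounded by $s$, so $z^T\omega(z)$ is $2s$-Lipschitz. Differentiating (16) and using (c) gives
$$|\partial_ye|\le n\delta,\qquad|\partial_se|\le\frac{|e|}s+\frac ns\big|\mathcal D[z^T\omega(z)]\big|\le3n\delta.$$
Since $T$ is $1$-Lipschitz, $Q$ is $(1+3n\delta)$-Lipschitz.

Next, $0\le D\le s/2$ and $|\nabla_yD|=|\mathbb E_A\omega|/s\le1$. Also,
$$\partial_sD=\frac{\mathbb E_A[z^T\omega]-D}{s}\in\big[-\tfrac12,1\big].$$
Thus the second component of (3) is $\vartheta$-Lipschitz and at most $\vartheta s/2$. These bounds extend to $s=0$ by continuity, and $3n\delta\le\vartheta$ proves the claim.

**Dimension gain.** If $s=0$, then $y\in K$ and the pair is unchanged. Let $s>0$, and translate so that $o=0$. Write $u=u^E+u^\perp$ for the decomposition along $E$ and $E^\perp$, and define
$$w=\max\{|u^\perp|:u\in K,\ |u|\le2s\},\qquad\Psi(\xi)=\tfrac12|\xi^\perp|^2-V(\xi).$$
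For $z\in\mathbb B$, put $\xi=y+sz$, $p=P(\xi)$ and $\nu=\xi-p$. Since $0\in K$, all three vectors have norm at most $2s$, and $|p^\perp|\le w\le2s$.

*Step 1: the error is small relative to $w$.* If $\nu^E\ne0$, apply $\nu^T(u-p)\le0$ to the point $u=p^E+(\lambda-2)s\,\nu^E/|\nu^E|$ of $K$. This gives $(\lambda-2)s|\nu^E|\le\nu^Tp^\perp\le2sw$. Therefore
$$|\nu^E|\le3w/\lambda,\qquad\nabla\Psi(\xi)=p-\xi^E=p^\perp-\nu^E,\qquad|\nabla\Psi(\xi)|\le2w.\tag{17}$$
Since $V+\Psi$ is quadratic, (16) and (c) yield
$$|e|\le2n\delta w.\tag{18}$$
By (a) and (b), the expression inside the bracket in (3) is
$$\hat w:=\frac{n-j}{2n}s-D=\frac1s\big(\mathbb E_A[\Psi(y+sz)]-\Psi(y)\big),$$
so $|\hat w|\le2w$. If $w=0$, the new pair is $(T,0)$, which is $(j+1)$-centered. Assume from now on that $w>0$.

*Step 2: $\hat w$ is comparable to $w$.* Since $V(\xi)\ge\frac12|\xi^\perp-p^\perp|^2$, we have
$$\Psi(\xi)\le\xi^Tp^\perp,\qquad\text{and in particular}\quad\Psi(y)\le sw/\lambda.\tag{19}$$
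Choose $b\in K$ with $|b|\le2s$ and $b^\perp=wv$, where $|v|=1$. For $0\le t\le1/2$,
$$\xi^E+twv=tb+(1-t)\frac{\xi^E-tb^E}{1-t}\in K,$$
because the fraction is a vector of $E$ with norm at most $6s$. Hence $\Psi(\xi)\ge tw\,v^T\xi-t^2w^2/2$. Taking $t=(v^T\xi)_+/(4s)$ gives
$$\frac{\Psi(\xi)}s\ge\frac{3w}{16s^2}(v^T\xi)_+^2\ge\frac{3w}{16}\Big((v^Tz)_+^2-\frac2\lambda\Big).$$
The average of $(v^Tz)_+^2$ is $1/(2n)$ under $\mathbb E_A$ and $1/(2\bar n)$ under $\mathbb E_{\mathbb B}$. So, under either average,
$$\frac{\mathbb E[\Psi(y+sz)]}s\ge w\Big(\frac3{32\bar n}-\frac3{8\lambda}\Big)=\frac w{16\bar n}+\frac{4w}\lambda.\tag{20}$$
Together with (19), this proves
$$\frac w{16\bar n}\le\hat w\le2w.\tag{21}$$

*Step 3: $K$ contains a $(j+1)$-dimensional disc around $T$.* Define
$$J=\frac{\bar n}s\,\mathbb E_{\mathbb B}[pz^T]=\mathbb E_{\mathbb B}\Big[\frac{\bar n(1-|z|^2)}2\,P'(y+sz)\Big].$$
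The second equality is integration by parts, with $P'$ the almost everywhere defined Jacobian of $P$. The scalar weight is nonnegative and has average one, so $|J|\le1$. For every $\zeta\in\mathbb B$,
$$T+\frac s{\bar n}J\zeta=\mathbb E_{\mathbb B}\big[(1+z^T\zeta)\,p\big]\in K,\tag{22}$$
since $1+z^T\zeta$ is a probability density with respect to $\mathbb E_{\mathbb B}$.

By (17), (19) and $z=(\xi-y)/s$, we have $z^T(p-\xi^E)\ge\Psi(\xi)/s-4w/\lambda$. Also, $\mathbb E_{\mathbb B}[z^T\xi^E]=sj/\bar n$. Therefore (20) gives
$$\operatorname{tr}J-j=\frac{\bar n}s\,\mathbb E_{\mathbb B}\big[z^T(p-\xi^E)\big]\ge\frac w{16s}.$$
The trace is at most the sum of the singular values, each of which is at most one. So the $(j+1)$-th largest singular value of $J$ is at least $w/(16ns)$. By (22), $K$ contains a $(j+1)$-dimensional disc with center $T$ and radius $w/(16\bar n^2)$.

Finally, (2), (18) and (21) give
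$$\lambda\vartheta\hat w\le\frac w{16\bar n^2},\qquad|Q-T|\le2n\vartheta^2w\le\frac{\vartheta\hat w}\lambda.$$
Thus $(Q,\vartheta\hat w)$ is $(j+1)$-centered, which proves Proposition 2. $\square$

### A.4 Proofs of Theorem 2 and Corollary 2

**Feasibility and deviation.** The pair $(0,\lambda)$ is $0$-centered when $K\subseteq\mathbb B$, and the pair (6) is $0$-centered by Proposition 2. In both cases, $(y_j,s_j)$ is $j$-centered for every $j$, so $y_n\in K$. Moreover,
$$d_K(y_j)\le s_j/\lambda,\qquad|y_{j+1}-y_j|\le2s_j,\qquad s_{j+1}\le\vartheta s_j/2.\tag{23}$$
For the initialization (6), summation gives
$$|y_j-P_K(u_c)|+s_j\le(1+n\delta+5\vartheta)s_*\le\varepsilon\,d_K(u_c).$$
This proves (7). It also shows that $V_K$ is evaluated only within distance $2d_K(u_c)$ of $u_c$.

**Dependence on the command.** The map $u_c\mapsto(u_c,s_*)$ is $(1+\varepsilon/2)$-Lipschitz. It is followed by $n+1$ maps, each of which is $(1+2\vartheta)$-Lipschitz. Since $(1+2\vartheta)^{n+1}\le1+\varepsilon/1000$, the composition is $(1+\varepsilon)$-Lipschitz.

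**Dependence on the set.** Run (5) for $K$ and $K'$ with the same command, and put $\Delta_j=|y_j-y_j'|+|s_j-s_j'|$. For $\rho_S$, take $\eta=d_H(K,K')$. In both cases, $|d_K-d_{K'}|\le\eta$ at every evaluation point of either run.

If $|V_K-V_{K'}|\le\beta$ at the evaluation points of a pair $(y,s)$ with $s>0$, then (b) and the Cauchy–Schwarz inequality give
$$|Q_K(y,s)-Q_{K'}(y,s)|\le\sqrt n\,\beta/s,\qquad|D_K(y,s)-D_{K'}(y,s)|\le2\beta/s.\tag{24}$$
We claim that
$$\Delta_{j+1}\le(1+2\vartheta)\Delta_j+3\sqrt n\,\eta.\tag{25}$$
By symmetry, assume $s_j\ge s_j'$. If $s_j\le\eta$, then (23) gives $\Delta_{j+1}\le\Delta_j+(4+\vartheta)\eta$, which implies (25) because $n\ge2$.

If $s_j>\eta$, then at the evaluation points of $(y_j,s_j)$,
$$|V_K-V_{K'}|\le\eta\,(d_K+\eta/2)\le2\eta s_j.$$
By (24), $\Gamma_j^K(y_j,s_j)$ and $\Gamma_j^{K'}(y_j,s_j)$ differ by at most $(2\sqrt n+4\vartheta)\eta$. The stability of $\Gamma_j^{K'}$ now gives (25). Consequently,
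$$\Delta_n\le1.001\,(\Delta_0+3n^{3/2}\eta).$$
For $\rho_S$, we have $\Delta_0=0$, which proves the first property of the theorem.

For $\rho_L$, assume by symmetry that $d=d_K(u_c)\ge d_{K'}(u_c)$. If $d=0$, both outputs equal $u_c$. Otherwise, apply (24) at $(u_c,s_*)$ with $\beta=\eta(d+s_*)$, and then use stability and $|s_*-s_*'|\le\varepsilon\eta/2$. This gives
$$\Delta_0\le\sqrt n\,(1+2/\varepsilon)\,\eta+\eta.$$
Since $\sqrt n+1\le n^{3/2}$, inequality (8) follows. This proves Theorem 2.

**Corollary 2.** The second statement implies the third by (8), and the third implies the first by feasibility and (7).

Assume the first statement, and let $x,x',\xi$ range over compact sets. The points $p=P_{\mathcal U(x)}(\xi)$ are bounded, since $|p-\xi|\le|k(x,\xi)-\xi|$. As $k(x,p)=p$,
$$d_{\mathcal U(x')}(\xi)\le|\xi-k(x',p)|\le d_{\mathcal U(x)}(\xi)+|k(x,p)-k(x',p)|.$$
The last term is $O(|x-x'|)$. Exchanging $x$ and $x'$, and noting that distances are $1$-Lipschitz in $\xi$, proves the second statement. $\square$

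### A.5 Proof of Proposition 3

The argument linearizes an approximate retraction, following an idea of Lindenstrauss (1964). Let $k=\lfloor(n-1)/3\rfloor$. By leaving at most two coordinates unconstrained, we may work in dimension $3k+1$.

By Kashin (1977), there is a $k$-dimensional subspace $E\subseteq\mathbb R^{2k}$ on which $\|v\|_1\ge c_0\sqrt k\,|v|$, where $c_0>0$ is absolute. Put $\mu=3\varepsilon/(c_0\sqrt k)$. For $z\in\mathbb R^{2k}$, define
$$K_z=\Big\{(v,t,w)\in E\times\mathbb R\times\mathbb R^{2k}:\ w_i\ge\mu|v_i-z_i|\text{ for all }i,\ \ t+\sum_iw_i\le0\Big\}.$$
This set is given by $4k+1\le2n$ affine inequalities. Increasing each $w_i$ by $\mu|z_i-z_i'|$ and decreasing $t$ by the sum of these amounts shows that $d_H(K_z,K_{z'})\le2\mu\|z-z'\|_1$.

Take $u_c=(0,1,0)$. If $z\in E$ and $|z|=3\varepsilon$, then every point of $K_z$ satisfies
$$-z^T(v-z)+t\le3\varepsilon|v-z|-\mu\|v-z\|_1\le0.$$
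Hence $P_{K_z}(u_c)=(z,0,0)$ and $d_{K_z}(u_c)\le\sqrt2$.

Let $\Phi(z)\in E$ be the first component of the output of the given map at $(K_z,u_c)$. By (7), $|\Phi(z)-z|\le\sqrt2\,\varepsilon<|z|/2$ on the sphere of radius $3\varepsilon$ in $E$. After a sufficiently fine mollification in $\mathbb R^{2k}$, the map $\Phi$ is smooth, satisfies $|\Phi(z)-z|\le|z|/2$ on this sphere, and has $|\partial_i\Phi|\le2\mu L$ everywhere.

The divergence theorem in $E$ gives a point at which the divergence of $\Phi|_E$ is at least $k/2$. Since $\Phi$ takes values in $E$, this divergence equals $\sum_{i=1}^{2k}\partial_i\Phi_i$, which is at most $4k\mu L$. Therefore
$$L\ge\frac1{8\mu}=\frac{c_0\sqrt k}{24\,\varepsilon},$$
which proves Proposition 3. $\square$
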